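# ON DISTRIBUTION-FREE SHRINKAGE OF MONOTONE LOCATION ESTIMATORS UNDER SIGN- AND PERMUTATION-INVARIANT ERRORS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Admissibility; exact risk; James–Stein rule; M-, L- and R-estimation; multivariate location model; sample median; shrinkage estimation.

## ABSTRACT

Shrinkage versions of coordinatewise monotone location estimators are studied under quadratic loss in dimension $p\ge3$. The error law is unknown, except that it is invariant under permutations and sign changes of the coordinates. The estimators include M- and R-estimators with monotone scores and L-estimators with nonnegative symmetric weights. For every even sample size, each of them is dominated in exact risk by an explicit continuous estimator, at every parameter value and for all such error laws at once. For odd sample sizes, no continuous estimator dominates the sample median in this sense, whatever the dimension. Among scale equivariant monotone estimators, this is the only exception. For Huber's estimator, squared error loss and sample sizes above a threshold that does not depend on the error law, exact dominance is compatible with a local asymptotic gain arbitrarily close to that of the James–Stein rule.

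## 1. INTRODUCTION

The mean of a normal sample in three or more dimensions is inadmissible under quadratic loss [Stein (1956), James and Stein (1961)]. Saleh and Sen (1984) carried the James–Stein rule over to M-estimators of location with an unknown error law, and Sen and Saleh (1985) did so for R-estimators. Lacking an exact theory outside the normal model, they compared limiting risks under local alternatives. Such a comparison does not tell whether a robust estimator can be improved at the sample size in hand, whatever the parameter and the error law may be.

The exact results in the literature need more information. Brown (1966) treats a known error law. Shinozaki (1984) and Xu (1997) give dominating rules whose constants depend on moments of that law. Fathi et al. (2022) and McCormack and Hoff (2022) use high dimension together with quantitative bounds on the distribution. The rules of Cellier, Fourdrinier and Robert (1989) are free of the radial law, but the whole sample must be jointly spherical, which forces normality when the observations are independent. The object of this study is to obtain dominance that is both *exact* and *distribution-free* for the standard robust estimators, and to identify where it breaks down.

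Let $G$ be the group of permutations and sign changes of the coordinates of $\mathbb R^p$, and let $\mathcal F$ be the class of all $G$-invariant laws. We observe

$$X_i=\theta+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $e_i$ are independent with a common unknown law $F\in\mathcal F$. The class contains all spherical laws and all laws with independent, identically distributed symmetric coordinates. No density or moment is assumed. For a given positive definite matrix $Q$, the risk of an estimator $\delta$ is

$$R(\delta)=R(\delta;\theta,F)=E(\delta-\theta)'Q(\delta-\theta). \tag{1.2}$$

We say that $\delta$ *dominates* $T$ if $R(\delta)\le R(T)$ for all $(\theta,F)$, with strict inequality for some pair.

The estimators are introduced in Section 2, and Section 3 contains three results.

- Theorem 1 gives dominance, for $p\ge3$, over every monotone location estimator when $n$ is even. It applies to odd $n$ under condition (2.2) below.
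- Theorem 2 shows that no continuous estimator dominates the median of an odd sample. Together, the two theorems settle the question for scale equivariant monotone estimators and continuous competitors.
- Theorem 3 treats Huber's estimator, with $Q=I$ and large $n$ of either parity. It shows that exact dominance over all of $\mathcal F$ can be had with almost all of the asymptotic gain found by Saleh and Sen.

Section 4 discusses the scope of these results.

## 2. THE PROPOSED ESTIMATORS

A *monotone location statistic* is a symmetric function $t$ on $\mathbb R^n$, nondecreasing in each argument, such that

$$t(y_1+c,\dots,y_n+c)=t(y)+c,\qquad t(-y)=-t(y). \tag{2.1}$$

Such a function is 1-Lipschitz in the maximum norm. Let $T=T(X)$ be the vector obtained by applying $t$ to each of the $p$ marginal samples.

For a nondecreasing, nonconstant odd score $\psi$, the M-estimator is the midpoint of $\sup\{c:\sum\psi(y_i-c)>0\}$ and $\inf\{c:\sum\psi(y_i-c)<0\}$. It is a monotone location statistic, so the M-estimators of Saleh and Sen with a common score are included. So are L-estimators with nonnegative symmetric weights. Signed-rank R-estimators with nonnegative nondecreasing scores are also included, being weighted medians of averages of two order statistics.

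Put $m=\lfloor n/2\rfloor$. We use the condition that, for some $\lambda\in(0,\tfrac12]$,

$$t(\underbrace{d,\dots,d}_{m},0,\dots,0)\ge\lambda d\quad\text{for all }d>0. \tag{2.2}$$

For even $n$ this always holds: by symmetry and (2.1), the left side equals $d/2$.

The amount of shrinkage is governed by a measure of spread built from $t$ itself:

$$s(y)=\inf_{c\in\mathbb R}t(|y_1-c|,\dots,|y_n-c|),\qquad S=\max_{j\le p}s(X_{1j},\dots,X_{nj}). \tag{2.3}$$

Under (2.2), let

$$\kappa=\frac{\lambda}{8n},\qquad \alpha=\frac{\kappa^2}{(2p)^{2n}},\qquad K^2=\frac{8p}{\kappa^2}e^{p/\alpha},\qquad \beta=\frac{\alpha\kappa^2}{24K^2}. \tag{2.4}$$

With $d_Q$ the smallest eigenvalue of $Q$, the first proposed estimator is

$$\hat\theta^S=T-\beta d_QQ^{-1}h,\qquad h=T\log\frac{|T|^2+K^2S^2}{|T|^2+S^2}, \tag{2.5}$$

where $h=0$ if $T=0$. It is a continuous function of the sample. Note that

$$h=\int_{S^2}^{K^2S^2}f_b(T)\,db,\qquad f_b(x)=\frac{x}{b+|x|^2}. \tag{2.6}$$

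Thus (2.5) mixes the corrections of Stein (1956) over many scales.

The second estimator is for Huber's (1964) score $\psi(u)=\max\{-1,\min(1,u)\}$, the clipping constant being taken as the unit of measurement. Let $n$ be large, $\ell=\log n$ and $k=\lceil n/2+\sqrt{n\ell}\,\rceil$. Let $I_j$ be the interval between the order statistics of ranks $n+1-k$ and $k$ in the $j$th marginal sample, and put

$$L=4\sqrt p\,\Big(1+\max_j\operatorname{length}I_j\Big),\qquad W=\min\Big\{1,\ \max_{i,i',j}|X_{ij}-X_{i'j}|\Big\}. \tag{2.7}$$

For an $n\times p$ array $z$, with "ave" denoting an average over $i$, let

$$\sigma_j^2(z)=\operatorname{ave}\psi^2(z_{ij}),\qquad \gamma_j(z)=\operatorname{ave}I(|z_{ij}|\le1),\qquad \nu_j=\sigma_j^2/\gamma_j^2 .$$

Call $z$ *regular* if $\max_j\nu_j\le(1+1/\ell)\min_j\nu_j$ and, for each $j$,

$$\min(\sigma_j^2,\gamma_j)\ge\frac1\ell,\quad \operatorname{ave}I\big(\big||z_{ij}|-1\big|\le3n^{-1/4}\big)\le\frac1{\ell^2},\quad \operatorname{ave}I(|z_{ij}|>\ell)\le\frac14. \tag{2.8}$$

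Let $\operatorname{dist}(z)$ be the distance, in the maximum norm, from $z$ to the regular arrays. For the residual array $\hat e=(X_{ij}-T_j)$, put

$$\hat\nu=p^{-1}\sum_j\nu_j(\hat e),\qquad w=\exp\{-n^{1/3}\operatorname{dist}(\hat e)\}\,I\{\operatorname{dist}(\hat e)<n^{-1/4}\}.$$

For a fixed $a>0$, and with $\beta_n=e^{-\ell^2}$, define

$$\hat\theta^H=T-w\,\frac{(p-2)\hat\nu}{a\hat\nu+n|T|^2}\,T-\beta_nW^2\phi,\qquad \phi=\int_1^{10^4L^2}b^{-1/4}f_b(T)\,db. \tag{2.9}$$

The middle term is taken as zero when $w=0$. It is a smoothed James–Stein correction. The last term is asymptotically negligible, but its gain covers the losses on samples that look regular and yet have a large error.

## 3. EXACT RISK RESULTS

Throughout, $U=T-\theta=T(e)$ and $r=|U|$. If one $g\in G$ is applied to all the errors, then $U$ becomes $gU$, while $S,L,W,w$ and $\hat\nu$ are unchanged. The cross terms in the risk can therefore be expressed through

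$$J_b(u,\theta)=\frac1{|G|}\sum_{g\in G}(gu)'f_b(\theta+gu).$$

We begin with two deterministic lemmas. The first uses a sign symmetrization of the kind found in Shinozaki (1984) and Xu (1997).

**Lemma 1.** *Let $p\ge3$ and $b>0$. Put $r=|u|$, $D=b+r^2+|\theta|^2$ and $\eta=|\theta|^2-r^2-b$. Then*

$$J_b(u,\theta)\ge\frac{r^2}{p}\Big\{\frac{p-1}{D}-\frac{\eta_+}{\eta^2+4b|\theta|^2}\Big\}. \tag{3.1}$$

*In particular,*

$$J_b\ge\frac{r^2}{3D}\ \ \text{if }b\ge r^2,\qquad J_b\ge-\frac{r}{12\sqrt b}\,I(|\theta|^2<6r^2)\ \ \text{if }b<r^2. \tag{3.2}$$

*Proof.* Let $y=(\theta'gu)^2$. Then $0\le y\le r^2|\theta|^2$, and the average of $y$ over $G$ is $r^2|\theta|^2/p$. Pairing $g$ with $-g$ shows that $J_b$ is the average of

$$\varphi(y)=\frac{r^2D-2y}{D^2-4y}=\frac{r^2}{D}-\frac{2y(D-2r^2)}{D(D^2-4y)}.$$

If $D\le2r^2$, then $\varphi\ge r^2/D$ and (3.1) follows. Otherwise $\varphi$ is concave, so that

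$$J_b\ge(1-p^{-1})\varphi(0)+p^{-1}\varphi(r^2|\theta|^2).$$

Since $\varphi(r^2|\theta|^2)=-r^2\eta/(\eta^2+4b|\theta|^2)$, we again obtain (3.1).

For (3.2) we may assume $\eta>0$. If $b\ge r^2$, then $\eta D=\eta^2+2\eta(r^2+b)\le\eta^2+4b|\theta|^2$, so $J_b\ge(p-2)r^2/(pD)$. If $b<r^2$ and $|\theta|^2\ge6r^2$, then $D\le2\eta$, so $J_b\ge0$. In the remaining case, use $\eta^2+4b|\theta|^2\ge4\eta\sqrt b\,|\theta|$ and $|\theta|>r$. ∎

The next lemma shows that $S$ detects the size of the error on a fixed fraction of every orbit.

**Lemma 2.** *Assume (2.2) and $p\ge2$. Fix $z_1,\dots,z_n\in\mathbb R^p$, and let $A_i=\max_j|z_{ij}|$ and $\rho=t(A_1,\dots,A_n)$. Let $e_i=g_iz_i$, with the $g_i$ independent and uniform on $G$. Then $r^2\le p\rho^2$ and $S\le\rho$ always, and*

$$P\{r\ge\kappa\rho,\ S\ge\kappa\rho\}\ge(2p)^{-2n}. \tag{3.3}$$

*Proof.* The upper bounds follow from monotonicity and (2.1), on taking $c=\theta_j$ in (2.3). For (3.3), assume $\rho>0$. Condition (2.2) has two consequences.

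(a) If $y\ge0$ and $m$ entries of $y$ are at least $d$, then $t(y)\ge\lambda d$.

(b) If $m$ entries are at least $c+d$ and $m$ entries are at most $c$, then $s(y)\ge\lambda d/2$. Indeed, any centre is at distance at least $d/2$ from all members of one of the two groups, and (a) applies.

Let $B_i$ be the second largest absolute coordinate of $z_i$. Any attainable prescription of the first two coordinates of all the $e_i$ has probability at least $(2p)^{-2n}$. It therefore suffices to exhibit one good prescription.

*Case 1: fewer than $m$ of the $A_i$ exceed $\rho/4$.* Take $e_{i1}=A_i$, so that $U_1=\rho$. For $c\le\rho/2$ we have $t(|A-c|)\ge t(A)-c\ge\rho/2$. For $c>\rho/2$, (a) gives $t(|A-c|)\ge\lambda\rho/4$. Hence $S\ge\lambda\rho/4$.

*Case 2: at least $m$ of the $B_i$ exceed $\rho/8$.* Again take $e_{i1}=A_i$. Take $e_{i2}=B_i$ for $m$ such indices and $e_{i2}=-B_i$ for the others. Then $U_1=\rho$, and $S\ge\lambda\rho/16$ by (b).

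*Case 3: neither holds.* The set $\mathcal I=\{i:B_i>\rho/8\}$ has fewer than $m$ members. Hence $[\rho/8,\rho/4]$ contains an interval $(c,c+d)$, with $d=\rho/(8m)$, that contains no $A_i$ with $i\in\mathcal I$.

Take $e_{i1}=A_i$ for $i\in\mathcal I$. Do the same for further indices with $A_i>\rho/4$ until exactly $m$ entries are at least $c+d$. This is possible because at least $m$ of the $A_i$ exceed $\rho/4$. For the remaining indices take $e_{i1}=B_i\le c$. Then (a) and (b) give $U_1\ge\lambda\rho/8$ and $S\ge\lambda\rho/(16m)\ge\kappa\rho$. ∎

**Theorem 1.** *Let $p\ge3$, and let $t$ be a monotone location statistic satisfying (2.2), as is always the case for even $n$. Put $\rho=t(\max_j|e_{1j}|,\dots,\max_j|e_{nj}|)$. Then, for every $\theta$ and every $F\in\mathcal F$,*

$$R(\hat\theta^S)+2d_Q\beta^2K^4\,E\,\frac{\rho^4}{K^2\rho^2+|\theta|^2}\ \le\ R(T), \tag{3.4}$$

*with $0/0=0$. In particular, $R(\hat\theta^S)<R(T)$ at every $\theta$ whenever $0<R(T)<\infty$.*

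*Proof.* Applying independent uniform elements of $G$ to the errors does not change their joint law. So it suffices to prove (3.4) in the setting of Lemma 2, where $\rho$ is a constant, and then integrate. If $\rho=0$, then $\hat\theta^S=T$. Otherwise let

$$\tau=|\theta|^2/\rho^2,\qquad \Lambda=\log\frac{K^2\kappa^2+\tau}{2p+\tau}>0 .$$

By (2.6) and invariance,

$$E\,U'h=E\int_{S^2}^{K^2S^2}J_b(U,\theta)\,db.$$

By (3.2), the negative part of $J_b$ integrates to at most $r^2/6\le p\rho^2/6$, whatever the value of $K$. It vanishes unless $\tau<6p$.

On the event in (3.3), the range of integration contains $[p\rho^2,K^2\kappa^2\rho^2]$, on which $b\ge r^2$. This interval contributes at least $\kappa^2\rho^2\Lambda/3$. Hence

$$E\,U'h\ge\frac{\alpha\rho^2\Lambda}{3}-\frac{p\rho^2}{6}I(\tau<6p)\ge\frac{\alpha\rho^2\Lambda}{6},$$

because (2.4) gives $\Lambda\ge p/\alpha$ when $\tau<6p$. Since $\log x\ge1-1/x$, we also have $\Lambda\ge K^2\kappa^2/\{2(K^2+\tau)\}$. Thus

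$$E\,U'h\ge\frac{2\beta K^4\rho^2}{K^2+\tau}. \tag{3.5}$$

Next, $\log(1+x)\le x/\sqrt{1+x}$ and $|\theta|^2\le2|T|^2+2p\rho^2$ give

$$|h|^2\le\frac{K^4\rho^4}{K^2\rho^2+|T|^2}\le\frac{2K^4\rho^2}{K^2+\tau}. \tag{3.6}$$

The loss of $\hat\theta^S$ minus that of $T$ is at most $d_Q(-2\beta U'h+\beta^2|h|^2)$. Now (3.5) and (3.6) yield (3.4). ∎

Theorem 1 covers the median when $n$ is even. For odd $n$ the conclusion fails. The proof adapts the stepwise arguments known for discrete problems [Brown (1981), Gutmann (1982), Meeden, Ghosh and Vardeman (1985)], with samples ordered by their absolute deviation from the median.

**Theorem 2.** *Let $n$ be odd, let $p\ge1$, and let $T$ be the vector of sample medians. Suppose that a measurable $\delta$ satisfies $R(\delta)\le R(T)$ for all $\theta$ whenever the $e_{ij}$ are independent with a common symmetric, smooth, compactly supported density. Then $\delta=T$ at every point of continuity of $\delta$.*

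*Proof.* Fix a positive integer $N$, and consider arrays with entries in $N^{-1}\mathbb Z$. For such an array $x$, the medians lie in the same lattice, so

$$V(x)=N\sum_{i,j}|x_{ij}-T_j(x)|$$

is a nonnegative integer. Let $\xi$ be an array of independent variables with a fixed smooth symmetric density supported in $[-1,1]$. We prove by induction on $V(x)$ that

$$E|(\delta-T)(x+\tau\xi)|^2\to0\quad\text{as }\tau\downarrow0. \tag{3.7}$$

Let $V(x)=v$, and assume (3.7) for all lattice arrays with a smaller value of $V$. Take $\theta=T(x)$ and errors $z+\tau\xi$, where the $z_{ij}$ are independent of each other and of $\xi$, and

$$P(z_{ij}=l/N)\propto\varepsilon^{|l|},\qquad |l|\le v,\quad 0<\varepsilon<1.$$

Write $\|z\|=N\sum|z_{ij}|$. Let $\Delta_\tau(z)$ be the conditional risk of $\delta$ minus that of $T$, given $z$. It does not depend on $\varepsilon$, and the hypothesis gives

$$\sum_z\varepsilon^{\|z\|}\Delta_\tau(z)\le0. \tag{3.8}$$

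The sum has finitely many terms, and each $\Delta_\tau(z)$ is bounded below uniformly in $\tau\le1$.

Consider a term with $\|z\|\le v$. If $T(z)=0$, the conditional risk of $T$ is $O(\tau^2)$, so $\liminf\Delta_\tau(z)\ge0$. If $T(z)\ne0$, then $V(\theta+z)<\|z\|\le v$, because the median of an odd sample is the *unique* minimizer of the sum of absolute deviations. In that case $\Delta_\tau(z)\to0$ by the induction hypothesis.

The array $z_0=x-\theta$ has $\|z_0\|=v$. So (3.8) gives $\limsup_{\tau\downarrow0}\Delta_\tau(z_0)\le C\varepsilon$, with $C$ free of $\varepsilon$. Letting $\varepsilon\downarrow0$ and using $T(z_0)=0$, we obtain (3.7).

Finally, suppose that $\delta$ is continuous at a point where it differs from $T$. Then $|\delta-T|$ is bounded away from zero on an open set. That set contains an array with rational entries, contrary to (3.7). ∎

**Corollary.** *Let $p\ge3$, and let $t$ be a monotone location statistic with $t(cy)=ct(y)$ for $c>0$. Then $T$ is dominated over $\mathcal F$ by a continuous estimator if and only if $t$ is not the median of an odd number of observations. The same equivalence holds for the absolutely continuous laws in $\mathcal F$ and estimators that are continuous almost everywhere.*

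*Proof.* By scale equivariance, (2.2) fails only if its left side is zero for all $d$. In that case $n$ is odd. Raise the $m$ largest entries of $y$ to $\max y$, and the others to $\operatorname{med}y$. Monotonicity then gives $t(y)\le\operatorname{med}y$, and oddness gives equality.

Theorem 1 covers every other $t$, since $0<R(T)<\infty$ for normal errors. Theorem 2 covers the median. ∎

The gain guaranteed by (3.4) is very small. The last theorem shows that exact distribution-free dominance does not require a small gain.

**Theorem 3.** *Let $p\ge3$, $Q=I$ and $a>0$, and let $T$ be Huber's estimator.*

*(i) There is an $n_0$, depending only on $p$ and $a$, such that $R(\hat\theta^H)\le R(T)$ for all $n\ge n_0$, all $\theta$ and all $F\in\mathcal F$. The inequality is strict whenever $0<R(T)<\infty$.*

*(ii) Suppose that the marginal of $F\in\mathcal F$ has a bounded density and that $\gamma=P(|e_{11}|\le1)>0$. Put $\nu=E\psi^2(e_{11})/\gamma^2$. Under $\theta=n^{-1/2}\zeta$,*

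$$n^{1/2}\hat\theta^H\ \xrightarrow{\ \mathcal D\ }\ \Big(1-\frac{(p-2)\nu}{a\nu+|Y|^2}\Big)Y,\qquad Y\sim\mathcal N_p(\zeta,\nu I). \tag{3.9}$$

*Proof.* For (i), assume $R(T)<\infty$. Below, $n$ is large, and positive constants $c,C$ depend only on $p$ and $a$. Define

$$H(u)=\frac{u^3}{u^2+|\theta|^2},\qquad \Psi(u)=\begin{cases}u^2/(1+|\theta|^2),&u\le1,\\ u^{1/2}H(u),&u\ge1,\end{cases}\qquad \mathcal G=E\,W^2\Psi(r)<\infty .$$

Both functions are increasing, and doubling $u$ multiplies them by at most 16. We show that the last term of (2.9) gains at least $c\beta_n\mathcal G$, and that any loss from the middle term is much smaller.

*Step 1: two lower bounds for $\mathcal G$.* The function $M_j(u)=\sum_i\psi(e_{ij}-u)$ is non-increasing and $n$-Lipschitz, and it vanishes at $U_j$. If more than half of the $e_{ij}$ are at least $v$, then $M_j(v-1)>0$, so $U_j\ge v-1$. In particular, $T_j$ is within distance 1 of $I_j$.

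Given the magnitudes $|e_{ij}|$, the signs may be taken to be independent and symmetric. Put $\omega=\min(1,\max|e_{ij}|)$, so that $W\le2\omega$. Fix a pair $(i,j)$ attaining the maximum.

With conditional probability at least $1/2$, the other terms of $M_j(0)$ have a sum that does not oppose $\psi(e_{ij})$, and then $r\ge\omega/n$. Unless all signs in coordinate $j$ agree, $W\ge\omega$. Hence

$$\frac{E\omega^4}{1+|\theta|^2}\le4n^2\mathcal G. \tag{3.10}$$

Now let $v$ range over $2,4,8,\dots$. The count $N_v=\#\{i:e_{i1}>v\}$ is binomial with success probability $q_v\le1/2$. Put $\pi_v=P(N_v=m+1)$. Given $N_v=m+1$, with probability at least $1/2$ some $e_{i1}$ is nonpositive. Then $W=1$ and $r\ge v/2$. Since $\Psi(u)/u^{3/2}$ is nondecreasing for $u\ge1$, summing a geometric series gives

$$\sum_v\Psi(v)\pi_v\le C\mathcal G. \tag{3.11}$$

*Step 2: binomial comparisons.* For $q_v>0$, write $q_v/(1-q_v)=e^{-2y}$ with $y\ge0$. Then

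$$P(N_v=i)=2^{-n}\binom ni(\cosh y)^{-n}e^{-2y(i-n/2)}.$$

Also, $2^{-n}\binom n{m+1}\ge1/n$. Hoeffding's (1963) inequality for the symmetric binomial therefore gives

$$P(N_v\ge n/2+u)\le ne^{-2u^2/n}\pi_v,\qquad u\ge1. \tag{3.12}$$

Let $P_v=P(N_v\ge n+1-k)$. The same formula gives $P_v\le(\cosh y)^{-n}e^{2y\sqrt{n\ell}}$. Using $\log\cosh y\ge\min(y,y^2)/4$, we get

$$P_v^{11/10}\le n\pi_v\exp\Big\{3y\sqrt{n\ell}-\frac n{10}\log\cosh y\Big\}\le n^{91}\pi_v. \tag{3.13}$$

The resulting bounds in terms of $\pi_v$ are trivial when $q_v=0$.

*Step 3: the last term of (2.9).* Put

$$\mathcal J=\int_1^{10^4L^2}b^{-1/4}J_b(U,\theta)\,db.$$

By (3.2), the negative contribution is at most $r^{3/2}/3$, and it occurs only if $r>1$ and $|\theta|^2<6r^2$. So $\mathcal J\ge-C\Psi(r)$ always.

If $r\le1$, the range $1\le b\le2$ gives $\mathcal J\ge c\Psi(r)$. If $1<r\le L$, the range $r^2\le b\le10^4r^2$ contributes at least $c\Psi(r)$. When $|\theta|^2<6r^2$, this range also contributes at least

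$$\frac{r^{3/2}}3\int_1^{10^4}(x+7)^{-5/4}dx>1.9\,\frac{r^{3/2}}3 .$$

Thus $\mathcal J\ge c\Psi(r)$ whenever $r\le L$.

If $r>L$, take a coordinate with $|U_j|\ge r/\sqrt p$. By (2.7), at least $k$ of its errors have one sign and magnitude above $r/(2\sqrt p)>2$. Splitting dyadically in $r$ and using (3.12) and (3.11),

$$E[\Psi(r);\,r>L]\le C\sum_v\Psi(v)P(N_v\ge k)\le C\mathcal G/n .$$

Consequently,

$$E\,W^2\mathcal J\ge c\,\mathcal G. \tag{3.14}$$

For the quadratic term, $|f_b(T)|\le(b+|T|^2)^{-1/2}$ gives

$$|\phi|^2\le\frac{CL^3}{L^2+|T|^2}\le CH(\max(L,r)).$$

Let $Y_0$ be the largest absolute endpoint of the intervals $I_j-\theta_j$. Then $\max(L,r)\le C(1+Y_0)$ and $P(Y_0>v)\le2pP_v$. Hence

$$E\,W^4|\phi|^2\le\frac{CE\omega^4}{1+|\theta|^2}+C\sum_vH(v)P_v .$$

If $P_v\ge v^{-5}$, then $H(v)P_v\le\Psi(v)P_v^{11/10}$, and (3.13) and (3.11) apply. Otherwise, $P_v\le P(N_v\ge5)\le(nq_v)^5$ and $q_v\le E\omega^4$ give

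$$H(v)P_v\le H(v)v^{-4}P_v^{1/5}\le\frac{nE\omega^4}{v(1+|\theta|^2)} .$$

With (3.10), we conclude that

$$E\,W^4|\phi|^2\le n^C\mathcal G. \tag{3.15}$$

*Step 4: the middle term on exceptional samples.* When $w>0$, put $Z=U\sqrt{n/\hat\nu}$ and $\mu=\theta\sqrt{n/\hat\nu}$. Let $\Xi=(w\hat\nu/n)\chi(Z,\mu)$, where

$$\chi(Z,\mu)=-2(p-2)J_a(Z,\mu)+\frac{3(p-2)^2}{2|G|}\sum_{g\in G}\frac1{a+|\mu+gZ|^2}.$$

Let $\Xi=0$ when $w=0$. Expand the loss, using $|x+y|^2\le\frac32|x|^2+3|y|^2$ and $w^2\le w$. By invariance, (3.14) and (3.15),

$$R(\hat\theta^H)-R(T)\le E\,\Xi-2\beta_nE\,W^2\mathcal J+3\beta_n^2E\,W^4|\phi|^2\le E\,\Xi-c\beta_n\mathcal G. \tag{3.16}$$

By (2.8), perturbing the entries of a regular array by at most $2n^{-1/4}$ changes $\sigma_j^2$, $\gamma_j$ and $\nu_j$ by factors $1+o(1)$, uniformly. Also, $M_j$ has slope $-n\gamma_j(e-u)$ at almost every $u$, and $|\hat e_{ij}|\le2\max|e_{ij}|$. So $w>0$ implies

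$$\hat\nu\le2\ell^2,\qquad \omega\ge c\ell^{-1/2},\qquad |M_j(0)|\ge\frac n{2\ell}\min(|U_j|,n^{-1/4}). \tag{3.17}$$

From (3.2) and $|\mu|\le|\mu+gZ|+|Z|$ we obtain

$$\chi(Z,\mu)\le\frac{C(1+|Z|)^3}{(1+|Z|)^2+|\mu|^2},\qquad\text{and hence}\qquad \Xi\le CwH(1+r). \tag{3.18}$$

Consider three parts of the event $\{w>0\}$.

- If $r>\ell^2$, then by (2.8) three quarters of the errors in some coordinate have one sign and magnitude above $r/(2\sqrt p)$. By (3.12) and (3.11), this part contributes at most $Cne^{-n/8}\mathcal G$ to $E\,\Xi$.
- If $n^{-2/5}<r\le\ell^2$, then $|M_j(0)|\ge cn^{3/5}/\ell$ for some $j$. Given the magnitudes, Hoeffding's inequality bounds the probability of this by $2p\exp(-cn^{1/5}/\ell^2)$.
- If $r\le n^{-2/5}$ and $\operatorname{dist}(e)>n^{-1/4}/2$, then $w\le\exp(-n^{1/12}/4)$.

In the last two parts, (3.17) gives $H(1+r)\le C\ell^8\omega^4/(1+|\theta|^2)$, so (3.10) applies. The three parts together contribute at most $\exp(-n^{1/13})\mathcal G$, which is $o(\beta_n)\mathcal G$.

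*Step 5: the middle term on the remaining samples.* The quantity $\operatorname{dist}(e)$ depends only on the magnitudes. Condition on magnitudes with $\operatorname{dist}(e)\le n^{-1/4}/2$, and let $\mathcal E=\{r\le n^{-2/5}\}$. We claim that $E[\Xi;\mathcal E]\le0$ for all large $n$, uniformly in these magnitudes and in $\theta$. If not, take a sequence of counterexamples with $n\to\infty$.

The variables $M_j(0)/\{\sqrt n\,\sigma_j(e)\}$ are independent sums of random signs, with variance 1 and coefficients at most $\sqrt{2\ell/n}$. They are therefore asymptotically standard normal, with bounded fourth moments. On $[-n^{-1/4},n^{-1/4}]$, the slope of $M_j$ is $-n\gamma_j(e)(1+o(1))$. Thus $P(\mathcal E)\to1$, and uniformly on $\mathcal E$,

$$U_j=(1+o(1))\frac{M_j(0)}{n\gamma_j(e)},\qquad \hat\nu=(1+o(1))\nu_j(e),\qquad w=(1+o(1))e^{-n^{1/3}\operatorname{dist}(e)} .$$

It follows that $ZI(\mathcal E)$ converges in law to $Z_0\sim\mathcal N_p(0,I)$, with bounded fourth moments.

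After division by a positive nonrandom number, $\Xi$ equals $(1+o(1))(1+|\mu|^2)\chi(Z,\mu)$ on $\mathcal E$. By (3.18), this is at most $C(1+|Z|)^3$, so Fatou's lemma applies to its upper limit. Along a subsequence, either $\mu\to\mu_0$ or $|\mu|\to\infty$, uniformly on $\mathcal E$.

In the first case, use Gaussian integration by parts and $\operatorname{div}f_a(x)\ge(p-2)/(a+|x|^2)$. The upper limit of the normalized expectation is at most

$$-\tfrac12(p-2)^2(1+|\mu_0|^2)\,E(a+|\mu_0+Z_0|^2)^{-1}<0.$$

In the second case, (3.1) bounds it by

$$(p-2)^2\Big(\frac32-\frac{2E|Z_0|^2}{p}\Big)<0.$$

Both cases give a contradiction, which proves the claim.

Steps 4 and 5 now give $R(\hat\theta^H)-R(T)\le-c\beta_n\mathcal G$. By (3.10), $\mathcal G>0$ unless $F$ is degenerate. This proves (i).

For (ii), the usual linearization gives $n^{1/2}U\to\mathcal N_p(0,\nu I)$ in law, the off-diagonal covariances vanishing by sign invariance. The marginal empirical distribution functions converge uniformly at rate $n^{-1/2}$, and the density is bounded. Hence $\hat e$ is regular with probability tending to one, and $\hat\nu\to\nu$ in probability. Finally, $|\phi|\le CL^{1/2}=O_P(1)$ and $n^{1/2}\beta_n\to0$. This gives (3.9). ∎

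As $a\downarrow0$, the asymptotic distributional risk given by (3.9) tends to

$$\nu\{p-(p-2)^2E\chi_p^{-2}(\Delta)\},\qquad \Delta=|\zeta|^2/\nu.$$

This is the limit in (3.30) of Saleh and Sen (1984) for the present model, with $Q=I$, $c=p-2$ and their truncation tending to zero. At the pivot it equals $2\nu$, against $p\nu$ for the M-estimator.

## 4. SOME GENERAL REMARKS

The proof of Theorem 1 uses only random sign changes and permutations within each error vector. Inequality (3.4) therefore remains valid for independent errors with different laws in $\mathcal F$. For $Q=I$, the estimator $\hat\theta^S$ lies on the segment from $0$ to $T$, so it stays bounded under any contamination that leaves $T$ bounded. The restriction $p\ge3$ cannot be dropped, since the normal sample mean is admissible for $p\le2$ [Stein (1956)].

The dependence on the parity of $n$ cannot be seen in asymptotic risks. Consider the sign score, which belongs to the class of Saleh and Sen, with $p\ge3$. A continuous distribution-free improvement exists for $n=2,4,6,\dots$, and none exists for $n=1,3,5,\dots$. The error laws used in Theorem 2 belong to their model when $\xi$ has finite Fisher information. So for odd $n$, no preliminary test or shrinkage version of the median that is continuous almost everywhere can dominate it over that model. Theorem 2 leaves open estimators that are discontinuous on a set of positive measure.

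The positive results have the following limits.

- They assume $G$-invariance, which is stronger than the marginal symmetry assumed by Saleh and Sen.
- Redescending and studentized M-estimators need not be monotone, and are then not covered.
- For odd $n$, bounded scores violate (2.2). Among them we have treated only the sign score, and Huber's score for large $n$.
- The constants (2.4) are far too conservative for numerical use, and the proof of Theorem 3 gives no numerical value for $n_0$.
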